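\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,bm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\TP}{\mathrm{TP}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\pf}{\noindent\underline{Proof}: }
\newcommand{\QED}{\hfill Q.E.D.\medskip}

\begin{document}

\title{\bf Optimal record linkage and its error rates without training data or an identification condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The probabilistic method of record linkage promises links with minimal error and an accurate measure of that error. Two obstacles remain when there are no training data: the model may not be identifiable, and conflict resolution makes each link depend on other records. We remove both in the following setting. A register holds $N$ independent records from an arbitrary unknown distribution. A second file holds distorted records of a simple random sample of $m$ of its individuals. The model is any family of $e^{o(m)}$ distortion mechanisms that approximates the true one. If $m/N$ is bounded away from one, the two unlabelled files consistently estimate the match probabilities that would be computed from the true mechanism. This gives an asymptotically optimal one-to-one linkage. It also gives consistent error rates for every linkage with a bounded number of links per sample record. The parameters need not be identifiable, because the part of the model that affects these quantities can always be estimated. The condition on the size of the family cannot be weakened in general. For $m\le N/2$ and on average over register sizes, we attain the minimax rate that applies with labelled data. For two complete registers, we prove consistency on average over population sizes.
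\end{abstract}

\section{Introduction}

\noindent Record linkage finds the records that belong to the same individual in two files without a common identifier. The theory of Fellegi and Sunter \cite{fs} says how to do this with the least error and how to measure the error that remains. Both steps rest on a model, which must usually be fitted without training data. The assumption of conditional independence is often false. Log-linear mixtures with interactions \cite{winkler} avoid it, but they may not be identifiable. Dasylva, Goussanou, Ajavon and Abousaleh \cite{dgaa} regard this dilemma as the main obstacle to automated linkage in official statistics.

Their answer is an identifiable finite mixture for the number of {\it neighbours} of a record. It applies to {\it proper} problems, where the expected number of neighbours stays bounded as the population grows. Later work proves consistency when the records fall into finitely many classes \cite{dg}, and treats undercoverage and several linkage rules at once \cite{dgn}. All these results require that the decision on a pair involve no other record. This excludes conflict resolution, and hence the optimal linkage itself.

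Conflict resolution is handled by Bayesian methods \cite{tl,sadinle} and by the bootstrap \cite{cc}, within particular parametric models. Robach et al.\ \cite{robach} evaluate a linkage by adding synthetic records, which are assumed to behave like unmatched ones. We know of no general theorem showing that any such method recovers the correct match probabilities. In the closely related broken sample problem \cite{degroot}, the recent theory of detection \cite{jwx} and of the posterior distribution \cite{fwy} takes the error distribution as known. Beier et al.\ \cite{beier} learn an unknown distribution from unpaired points, but their consistency result uses a growing number of independent batches. Record linkage has only one batch.

We show that no identification condition is needed. Let a sample of $m$ individuals be linked to a register of $N$ independent and identically distributed records, with $m/N$ bounded away from one. Take any finite family $\cK$ of mechanisms that turn a register record into a sample record. Let $\epsilon$ be its approximation error plus $\sqrt{\log|\cK|/m}$. We estimate the true match probabilities with an error of order at most $\sqrt\epsilon$, when $\epsilon\le1$. The same bound applies to the excess error of the resulting one-to-one linkage. It also applies to the estimated error rates of any linkage with a bounded number of links per sample record, however it was produced. The distribution of the register records is arbitrary, and the problem need not be proper.

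The reason is that a model has two parts. The first consists of the marginal distribution of the sample records and of the joint distribution on proper neighbourhoods. The random fluctuations of the register always reveal this part. The second part may be impossible to estimate, but it has almost no effect on the match probabilities. This turns the distinction drawn in \cite{dgaa}, between record linkage and statistical matching, into a theorem.

A model for the recording errors is still required, and we show that the condition $\log|\cK|=o(m)$ cannot be weakened in general. Two further results hold on average over the register size: the optimal rate $\sqrt{\log|\cK|/m}$, and consistency when both files are complete.

The proofs use several known tools. They are the minimum distance estimator of Yatracos \cite{yatracos,dl}, Khintchine's inequality \cite{szarek}, a correlation inequality for matchings that goes back to Heilmann and Lieb \cite{hl}, and Lindeberg's replacement method. The averaged results use the redundancy bound for Bayes mixtures \cite{barron} and the pinning argument of Montanari \cite{montanari}. The main new step is Lemma~\ref{lem:stable}. It shows that one easily estimated distribution controls the posterior probabilities given both files.

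Section~\ref{sec:notation} gives the notation and assumptions. Section~\ref{sec:errors} relates linkage errors to match probabilities. Section~\ref{sec:estimation} describes the estimators and states the results. Section~\ref{sec:conclusion} concludes. The proofs are in the supplementary material.

\section{Notation and assumptions}\label{sec:notation}

\noindent {\it Notation}: The letters $C$ and $c_0$ denote positive universal constants, and $C$ may change from line to line. We write $\|\cdot\|_1$ and $\|\cdot\|_2$ for the usual vector norms, and $\KL$ for the Kullback--Leibler divergence.

\medskip\noindent {\it Files}: Records take values in finite sets $\mathcal X$ and $\mathcal Y$ of any size. The register $X=(X_1,\ldots,X_N)$ is an independent sample from an unknown distribution $\mu$ on $\mathcal X$. Let $2\le m\le N$, and let $J=(J_1,\ldots,J_m)$ be a uniformly random sequence of distinct indices, independent of $X$. Given $X$ and $J$, the sample records $Y_1,\ldots,Y_m$ are independent, with
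\[
P(Y_j=y\mid X,J)=K(X_{J_j},y).
\]
The unknown {\it kernel} $K$ describes the recording errors, including missing values. We observe only $\cD=(X,Y)$. This is the setting of \cite{dgaa}, where one file is a simple random sample or, if $m=N$, a second complete register. Put
\[
s=N-m+1,\qquad \rho=s/N,\qquad \phi=m/N .
\]

\noindent {\it Neighbourhoods}: A collection $\cB=[\cB(y)]_{y\in\mathcal Y}$ of subsets of $\mathcal X$ describes a blocking criterion or a pairwise linkage rule. We call it {\it $\Lambda$-proper} if $N\mu(\cB(y))\le\Lambda$ for all $y$. This keeps only the upper bound from the definition in \cite{dgaa}. Its m-probability, or recall, is $p=P(X_{J_1}\in\cB(Y_1))$.

\medskip\noindent {\it Distance between kernels}: Given the register, each sample record has the distribution
\[
\bar K(y)=\frac1N\sum_{i=1}^N K(X_i,y).
\]
This mixture also underlies the approximate likelihood in \cite{beier}. For two fixed kernels, define
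\begin{equation}\label{eq:d}
d(K,K')=E\|\bar K-\bar K'\|_1\le\sum_{x,y}\mu(x)\,|K(x,y)-K'(x,y)| .
\end{equation}

\noindent {\it Model}: The model is a finite family $\cK$ of at least two kernels. It need not contain $K$. Put
\begin{equation}\label{eq:eps}
\alpha=\min_{K'\in\cK}d(K,K'),\qquad \epsilon=\alpha+\sqrt{\frac{\log|\cK|}{m}} .
\end{equation}
For the upper bounds, we take the members of $\cK$ to have positive entries. This can be arranged by mixing each with the uniform kernel at weight $1/m$, which adds at most $2/m$ to $\alpha$.

Parametric models are covered by discretization. Suppose that $K=K_\theta$ for some $\theta\in[0,1]^D$, and that $\|K_\theta(x,\cdot)-K_{\theta'}(x,\cdot)\|_1\le M\max_t|\theta_t-\theta_t'|$ with $M\ge1$. A grid of mesh $1/(Mm)$ then gives
\[
\epsilon\le C\sqrt{D\log(Mm)/m}.
\]
For example, one may combine a saturated model for the comparison vector of a matched pair with a parametric model for the erroneous values. No model is placed on $\mu$, so the linkage variables may have any frequencies and interactions. If the register itself has errors, $K$ depends on the frequencies of the true values, and $\cK$ must then account for them.

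\section{Linkage parameters and errors}\label{sec:errors}

\noindent {\it Match probabilities}: The probability that sample record $j$ is matched with register record $i$, given both files, is
\begin{equation}\label{eq:pi}
\pi_{ji}=P(J_j=i\mid\cD)=
\frac{\sum_{\sigma:\,\sigma(j)=i}\ \prod_{l=1}^m K(X_{\sigma(l)},Y_l)}{\sum_{\sigma}\prod_{l=1}^m K(X_{\sigma(l)},Y_l)},
\end{equation}
where $\sigma$ runs over the injections of $\{1,\ldots,m\}$ into $\{1,\ldots,N\}$. It does not depend on $\mu$. Write $\bm\pi_j=[\pi_{ji}]_{1\le i\le N}$.

\medskip\noindent {\it Linkage errors}: A {\it linkage} $L$ assigns a set $L_j$ of register indices to each sample record. It may depend on all of $\cD$ and on independent randomization. Let $|L|=\sum_j|L_j|$. The number of true positives is $\TP(L)=\sum_jI(J_j\in L_j)$. There are $m-\TP(L)$ false negatives and $|L|-\TP(L)$ false positives, so $\TP(L)$ determines both error rates. For $c\in[0,1]$, define the loss
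\[
\ell(L)=c\,(|L|-\TP(L))+(1-c)\,(m-\TP(L)).
\]

Given estimates $\widehat{\bm\pi}_j$, put $\widehat\TP(L)=\sum_j\sum_{i\in L_j}\widehat\pi_{ji}$. If $|L_j|\le b$ for all $j$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:reduction}
\bigl|\widehat\TP(L)-E[\TP(L)\mid\cD]\bigr|\le\sqrt b\,\sum_{j=1}^m\|\widehat{\bm\pi}_j-\bm\pi_j\|_2 ,
\end{equation}
where the links are held fixed in the conditional expectation. Both the choice of a linkage and its evaluation therefore lead to the estimation of $\bm\pi_j$ in the Euclidean norm.

\section{Estimation}\label{sec:estimation}

\subsection{The identifiable part of a model}

\noindent We will estimate $K$ in the distance $d$. The first theorem says what this distance measures. With $\Delta=K-K'$, let
\[
d_\Lambda(K,K')=\sum_y\Bigl|\sum_x\mu(x)\Delta(x,y)\Bigr|
+\max_{\cB}\sum_y\sum_{x\in\cB(y)}\mu(x)|\Delta(x,y)| ,
\]
where the maximum is over the $\Lambda$-proper collections.

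\begin{theorem}\label{thm:id}
For all kernels $K,K'$ and all $\Lambda\ge1$,
\[
\frac{d_\Lambda(K,K')}{7\sqrt\Lambda}\le d(K,K')\le 2d_\Lambda(K,K')+\frac2{\sqrt\Lambda}.
\]
\end{theorem}

\noindent Along any sequence of problems, $d\to0$ is thus equivalent to $d_\Lambda\to0$ for every fixed $\Lambda$. The two kernels must agree on the margin and on all proper neighbourhoods, and they may differ elsewhere.

To illustrate, let a record be a fair bit that is flipped with probability $\theta$. Then $d\le2|\theta-\theta'|/\sqrt N$, and $\theta$ cannot be estimated consistently when $m/N$ is constant \cite[Theorem 2]{jwx}. Now append an error-free key that is uniform on $N$ values. The marginal distribution of a sample record is still the same for all $\theta$, but Theorem~\ref{thm:id} gives $d\ge2|\theta-\theta'|/7$. The parameter becomes visible when it starts to matter for linkage.

\subsection{Point estimator}

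\noindent Let $\mathcal A$ consist of the sets $\{y:\bar K'(y)>\bar K''(y)\}$ for $K',K''\in\cK$. Let $\nu_j$ be the empirical distribution of the sample records other than $Y_j$. Breaking ties in a fixed order, define
\begin{equation}\label{eq:Khat}
\widehat K_j=\arg\min_{K'\in\cK}\ \max_{A\in\mathcal A}|\bar K'(A)-\nu_j(A)| .
\end{equation}
Let $\widehat{\bm\pi}_j$ be given by Eq.~(\ref{eq:pi}) with $\widehat K_j$ in place of $K$. For a collection $\cB$, let
\[
\widehat p=\frac1N\sum_{i=1}^N\sum_y\widehat K_1(X_i,y)\,I(X_i\in\cB(y)).
\]

\begin{theorem}\label{thm:main}
The following hold for every $\mu$, $K$ and $\cK$, and all $2\le m\le N$.
\begin{itemize}
\item[(a)] $E[d(K,\widehat K_j)]\le C\epsilon$. Moreover, $E|\widehat p-p|\le C\sqrt\Lambda\,\epsilon$ for every fixed $\Lambda$-proper collection with $\Lambda\ge1$.
\item[(b)] $E\|\widehat{\bm\pi}_j-\bm\pi_j\|_2\le C\delta$, where
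\[
\delta=\frac{\epsilon}{\rho}+\frac{\sqrt{\phi\epsilon}}{\rho^{3/2}} .
\]
\end{itemize}
\end{theorem}

\noindent Part (a) includes complete registers. It estimates the false negatives of any proper blocking criterion. Part (b) gives consistency when $\epsilon\to0$ and $m/N$ is bounded away from one. It has the following consequences.

\begin{corollary}\label{cor:main}
Let $b\ge1$ and let $\delta$ be as in Theorem~\ref{thm:main}.
\begin{itemize}
\item[(a)] Every linkage $L$ with at most $b$ links per sample record satisfies
\[
\frac1m\,E\bigl|\widehat\TP(L)-\TP(L)\bigr|\le C\sqrt b\,\delta .
\]
\item[(b)] Let $\mathcal C$ be a nonempty set of link configurations with at most $b$ links per sample record, such as the one-to-one configurations. Let $\widehat L$ minimize $c|L|-\widehat\TP(L)$ over $\mathcal C$. Then
\[
\frac1m\,E[\ell(\widehat L)-\ell(L)]\le C\sqrt b\,\delta
\]
for every linkage $L$ with values in $\mathcal C$, even one that knows $\mu$ and $K$.
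\end{itemize}
\end{corollary}

\noindent Part (a) concerns the errors actually made on the two files. It assumes nothing about how the links were produced, and it applies in particular to $\widehat L$.

\subsection{Optimal rate}

\noindent The bound $\delta$ is of order $\epsilon$ for small sampling fractions, and of order $\sqrt\epsilon$ for large ones. A modified estimator removes the square root on average over the register size.

For $K'\in\cK$, let $q_i^{K'}$ be the posterior probability under $K'$ that register record $i$ is matched with none of the $Y_l$, $l\ne j$, given these records and $X$. Let $\tilde q_i$ be its posterior mean given the same data, under the uniform prior on $\cK$. This does not involve $\mu$. Define the probability vector $\tilde{\bm\pi}_j$ by $\tilde\pi_{ji}\propto\tilde q_i\widehat K_j(X_i,Y_j)$, and put
\[
\kappa=\min_{K'\in\cK}\sum_x\mu(x)\,\KL\bigl(K(x,\cdot)\,\|\,K'(x,\cdot)\bigr).
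\]
Below, $E_n$ denotes the expectation for a register of size $n$, with $\mu$, $K$ and $\cK$ held fixed.

\begin{theorem}\label{thm:rate}
Let $2\le m\le N/2$.
\begin{itemize}
\item[(a)] For every $\mu$, $K$ and $\cK$,
\[
\frac1N\sum_{n=N+1}^{2N}E_n\|\tilde{\bm\pi}_j-\bm\pi_j\|_2\le C\sqrt{\kappa+\frac{\log|\cK|}m}.
\]
\item[(b)] For each integer $1\le V\le m$, there are a distribution $\mu$ and a family $\cK$ of $2^V$ kernels with the following property. Let $N\le n\le2N$, and let the true kernel be drawn uniformly from $\cK$. Every estimator of $\bm\pi_j$ has expected Euclidean error at least $c_0\sqrt{V/m}$, even if it is given $J$. Among linkages with at most one link per sample record, each one that is not given $K$ has an expected false negative rate at least $c_0\sqrt{V/m}$ above that of the best one that is.
\end{itemize}
\end{theorem}

\noindent In this averaged sense, labels do not improve the minimax rate for the match probabilities. Taking $V$ proportional to $m$ shows that the condition $\log|\cK|=o(m)$ cannot be weakened in general.

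\subsection{Complete registers}

\noindent When both files are complete, $\delta$ is not small. We then compute $\widehat{\bm\pi}_j$ after setting aside $k$ sample records other than $Y_j$, chosen without looking at their values. The target $\bm\pi_j$ still uses all the records.

\begin{theorem}\label{thm:complete}
Let $1\le k\le N/2$ and $\eta=k/N$, and let $\epsilon$ be given by Eq.~(\ref{eq:eps}) with $m=N$. Consider two complete files of size $n$, with $\mu$, $K$ and $\cK$ held fixed. The bounds in Theorem~\ref{thm:main}(b) and Corollary~\ref{cor:main} hold on average over $n=N+1,\ldots,2N$, with $m=n$ and with $\delta$ replaced by
\[
\delta'=\sqrt\epsilon\,\eta^{-3/2}+\sqrt{\eta\log(1/\eta)} .
\]
\end{theorem}

\noindent If $\epsilon\to0$ and $\eta$ is of order $\epsilon^{1/4}$, then $\delta'\to0$.

\section{Conclusion}\label{sec:conclusion}

\noindent When a sample is linked to a register, both promises of the probabilistic method can be kept without training data. It suffices to have an adequate model of the recording errors with complexity $o(m)$, and a sampling fraction bounded away from one. The model need not be identifiable, and the linkage may resolve conflicts.

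Several limits remain. Theorem~\ref{thm:rate}(a) and Theorem~\ref{thm:complete} are proved on average over the register size, and not for each size. The results are statistical. The probabilities in Eq.~(\ref{eq:pi}) can be approximated in polynomial time \cite{jsv}, but Eq.~(\ref{eq:Khat}) searches the whole family, and we report no numerical study. Duplicates are not treated. Finally, the randomness of the register cannot simply be dropped. In the example with a key, suppose that the register holds each combination of key and bit exactly once. Then $\theta$ and $1-\theta$ give the same distribution of the data but call for opposite links. This leaves the question of how much dependence within households can be allowed.

\bigskip
\begin{center}
{\large\bf SUPPLEMENTARY MATERIAL}
\end{center}

\noindent The supporting lemmas come first. They are followed by the proofs of Theorems~\ref{thm:id} and~\ref{thm:main}, Corollary~\ref{cor:main}, and Theorems~\ref{thm:rate} and~\ref{thm:complete}.

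\section{Supporting lemmas}

\noindent In the upper bounds we may assume that $K$ is positive. Indeed, the record spaces are finite, so for fixed estimators and linkages both sides of each bound are continuous in $K$.

We use the following consequence of the bounded differences inequality \cite{mcdiarmid}. Let $f_1,\ldots,f_M$ be functions of $N$ independent variables, each changing by at most $a$ when one variable is changed. Then
\begin{equation}\label{eq:max}
E\max_t\,(f_t-Ef_t)\le a\sqrt{(N\log M)/2}.
\end{equation}

For a second kernel $K'$, write $\Delta_i(y)=K(X_i,y)-K'(X_i,y)$ and $\bm\Delta(y)=[\Delta_i(y)]_{1\le i\le N}$. Write $d=d(K,K')$.

\begin{lemma}\label{lem:khintchine}
If $T\subset\{1,\ldots,N\}$ is independent of $X$, then
\[
\sum_yE\Bigl|\sum_{i\in T}\Delta_i(y)\Bigr|\le3Nd,\qquad
\sum_yE\|\bm\Delta(y)\|_2\le4Nd .
\]
\end{lemma}

\pf Fix $y$. Let $\xi_i=\Delta_i(y)$, $a=E\xi_1$ and $R=E|\sum_{i=1}^N\xi_i|$. The sum of $R$ over $y$ is $Nd$, and $N|a|\le R$. By Jensen's inequality,
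\[
E\Bigl|\sum_{i\in T}\xi_i\Bigr|\le N|a|+E\Bigl|\sum_{i=1}^N(\xi_i-a)\Bigr|\le3R .
\]
Khintchine's inequality states that $\|\bm z\|_2\le\sqrt2\,E|\sum_ie_iz_i|$ for independent fair signs $e_i$ \cite{szarek}. Let $\bm\xi'$ be an independent copy of $\bm\xi$. The differences $\xi_i-\xi_i'$ are independent and symmetric, so
\[
E\|\bm\xi\|_2\le\sqrt N|a|+E\|\bm\xi-\bm\xi'\|_2
\le R+\sqrt2\,E\Bigl|\sum_i(\xi_i-\xi_i')\Bigr|\le(1+2\sqrt2)R .
\]
Summing over $y$ gives both bounds. \QED

\noindent For the next lemma, fix a positive kernel, a register, and values $y_1,\ldots,y_r$ with $r<N$. Draw an injection $\sigma$ with probability proportional to $w(\sigma)=\prod_jK(X_{\sigma(j)},y_j)$. Call $i$ {\it free} if it is not in the range of $\sigma$, and let $q_i$ be the probability of this event.

\begin{lemma}\label{lem:switch}
Appending one value to $y_1,\ldots,y_r$ moves $\bm q$ by exactly $1$ in the norm $\|\cdot\|_1$. Changing one $y_j$, changing one $X_l$, or conditioning on the value of one $\sigma(j)$ moves it by at most $2$.
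\end{lemma}

\pf Let $Z_U$ be the total weight of the injections that avoid the set $U$. We first give the standard switching proof (see \cite{hl}) that
\begin{equation}\label{eq:neg}
Z_{\{i,l\}}Z_\emptyset\le Z_{\{i\}}Z_{\{l\}},\qquad i\ne l .
\end{equation}
View two injections $\sigma$ and $\tau$ as matchings, and exchange them on the component of $l$ in their symmetric difference. This operation is an involution on pairs, and it preserves $w(\sigma)w(\tau)$. Suppose that $\sigma$ avoids $i$ and $l$. If $\tau$ avoids $l$, nothing changes. Otherwise the component is a path that leaves $l$ by an edge of $\tau$. Every sample index is covered by both matchings, so the path ends at a register index. All its register indices other than $l$ are covered by $\sigma$, so it does not contain $i$. In both cases, the new $\sigma$ avoids $i$ and the new $\tau$ avoids $l$. This proves Eq.~(\ref{eq:neg}).

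Define $\bm q^l$ by $q^l_i=P(i\text{ free}\mid l\text{ free})$ for $i\ne l$, and $q_l^l=0$. By Eq.~(\ref{eq:neg}), $\bm q^l\le\bm q$ in each coordinate. The two vectors sum to $N-r-1$ and $N-r$. Hence every convex combination of the $\bm q^l$ is at distance $1$ from $\bm q$.

Append a value and condition on its being assigned to $l$. The vector of free probabilities is then $\bm q^l$. Without the conditioning, it is a convex combination of the $\bm q^l$. This proves the first claim. The claims about $y_j$ and $\sigma(j)$ follow by comparing both vectors with the one obtained without $y_j$. The claim about $X_l$ follows because $\bm q^l$ does not depend on $X_l$. \QED

\noindent By symmetry it suffices to treat the record $j=m$. From now on, let $r=m-1$ and $\cD^-=(X,Y_1,\ldots,Y_r)$. Let $S$ be the complement of $\{J_1,\ldots,J_r\}$, so that $|S|=s$. Let $\bm q$ and $\bm q^{K'}$ be the vectors of free probabilities computed from $\cD^-$ with the kernels $K$ and $K'$. Then $q_i=P(i\in S\mid\cD^-)$ and
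\begin{equation}\label{eq:pred}
P(J_m=i,\,Y_m=y\mid\cD^-)=q_iK(X_i,y)/s .
\end{equation}
In particular, $\pi_{mi}\propto q_iK(X_i,Y_m)$.

\begin{lemma}\label{lem:stable}
For every fixed positive kernel $K'$,
\[
E\|\bm q-\bm q^{K'}\|_1\le N\sqrt{17\phi d/\rho}.
\]
\end{lemma}

\pf Write $\bm q'=\bm q^{K'}$ and $\bm u=\bm q-\bm q'$. Both are functions of $\cD^-$. Consider
\[
F=\sum_iu_i\,\bigl(I(i\in S)-q_i'\bigr).
\]
For $0\le t\le r$, let $E^{(t)}$ be the expectation when $Y_1,\ldots,Y_t$ are generated by $K$ and $Y_{t+1},\ldots,Y_r$ by $K'$. Conditioning on $\cD^-$ gives
\[
E^{(0)}F=0,\qquad E^{(r)}F=E\|\bm u\|_2^2 .
\]

To compare $E^{(t)}$ and $E^{(t-1)}$, condition on $X$ and on $(J_l,Y_l)$ for all $l\le r$ with $l\ne t$. These variables have the same distribution in both cases. Let $T=S\cup\{J_t\}$. This set is determined by the conditioning, and $J_t$ is uniform on its $s+1$ elements. Write $\bm u(y)$ and $\bm q'(y)$ for the values when $Y_t=y$. Then
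\[
F=g(Y_t)-u_{J_t}(Y_t),\qquad g(y)=\sum_iu_i(y)\bigl(I(i\in T)-q_i'(y)\bigr).
\]
Let $\bm u^0$, $\bm q'^{\,0}$ and $g^0$ be the corresponding quantities when $Y_t$ is omitted. By Lemma~\ref{lem:switch},
\[
\|\bm u(y)-\bm u^0\|_1\le2,\qquad \|\bm q'(y)-\bm q'^{\,0}\|_1=1 .
\]
Both factors in each term of $g$ and $g^0$ lie in $[-1,1]$, so $|g(y)-g^0|\le3$.

Since $\sum_y\Delta_l(y)=0$ for each $l$, the difference between the two conditional expectations of $F$ equals
\[
\frac1{s+1}\sum_y\sum_{l\in T}\Delta_l(y)\Bigl[\bigl(g(y)-g^0\bigr)-\bigl(u_l(y)-u_l^0\bigr)\Bigr].
\]
Its absolute value is at most
\[
\frac1{s+1}\sum_y\Bigl(3\Bigl|\sum_{l\in T}\Delta_l(y)\Bigr|+2\|\bm\Delta(y)\|_2\Bigr).
\]
This bound depends only on $X$ and $T$, which are independent. By Lemma~\ref{lem:khintchine}, its expectation is at most $17Nd/s$. Summing over $t$ gives $E\|\bm u\|_2^2\le17rNd/s$. The result follows from $\|\bm u\|_1\le\sqrt N\|\bm u\|_2$ and $r/s\le\phi/\rho$. \QED

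\begin{lemma}\label{lem:plug}
Let a positive kernel $K'$ and a positive vector $\bm q'$ be functions of $\cD^-$. Define the probability vector $\bm\pi'$ by $\pi'_i\propto q_i'K'(X_i,Y_m)$. Then
\[
E\bigl[\|\bm\pi'-\bm\pi_m\|_2\mid\cD^-\bigr]\le\frac{\Phi(K')+2\|\bm q-\bm q'\|_1}{s},
\]
where
\[
\Phi(K')=\sum_y\|\bm\Delta(y)\|_2+\sum_y\Bigl|\sum_iq_i\Delta_i(y)\Bigr| .
\]
\end{lemma}

\pf For nonzero nonnegative vectors $\bm a$ and $\bm z$, and for either of our two norms,
\begin{equation}\label{eq:normalize}
\|\bm a\|_1\,\Bigl\|\frac{\bm a}{\|\bm a\|_1}-\frac{\bm z}{\|\bm z\|_1}\Bigr\|
\le\|\bm a-\bm z\|+\bigl|\|\bm a\|_1-\|\bm z\|_1\bigr| .
\end{equation}
Take $a_i=q_iK(X_i,y)$ and $z_i=q_i'K'(X_i,y)$. By Eq.~(\ref{eq:pred}), the value $y$ has conditional probability $\|\bm a\|_1/s$. Also,
\[
a_i-z_i=q_i\Delta_i(y)+(q_i-q_i')K'(X_i,y).
\]
Since $q_i\le1$, the right-hand side of Eq.~(\ref{eq:normalize}) with the Euclidean norm is at most
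\[
\|\bm\Delta(y)\|_2+\Bigl|\sum_iq_i\Delta_i(y)\Bigr|+2\sum_i|q_i-q_i'|K'(X_i,y).
\]
Sum over $y$ and divide by $s$. \QED

\section{Proof of Theorem 1}

\noindent Let $\cB$ be $\Lambda$-proper. Fix $y$, and let $n_y$ be the number of register records in $\cB(y)$. By the Cauchy--Schwarz inequality,
\[
\|\bm\Delta(y)\|_2\ge\sum_{i:\,X_i\in\cB(y)}|\Delta_i(y)|/\sqrt{n_y}.
\]
When $X_i\in\cB(y)$, the count $n_y-1$ involves only the other records and has mean at most $\Lambda$. We apply Jensen's inequality, as \cite{dgaa} does for the success probability, and obtain
\[
E\|\bm\Delta(y)\|_2\ge\frac N{\sqrt{1+\Lambda}}\sum_{x\in\cB(y)}\mu(x)|\Delta(x,y)| .
\]
By Lemma~\ref{lem:khintchine}, the second term of $d_\Lambda$ is at most $4\sqrt{1+\Lambda}\,d$. The first is at most $d$, by Jensen's inequality. Since $1+4\sqrt{1+\Lambda}\le7\sqrt\Lambda$, the lower bound follows.

For the upper bound, let $a(y)=E|\Delta_1(y)|$ and
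\[
\cB(y)=\{x:|\Delta(x,y)|>Na(y)/\Lambda\}.
\]
This collection is $\Lambda$-proper by Markov's inequality. Split $\Delta_i(y)$ into its parts inside and outside $\cB(y)$, and centre both. The outside part has second moment at most $Na(y)^2/\Lambda$. Hence
\[
E\Bigl|\frac1N\sum_i\Delta_i(y)\Bigr|\le|E\Delta_1(y)|+2\sum_{x\in\cB(y)}\mu(x)|\Delta(x,y)|+\frac{a(y)}{\sqrt\Lambda}.
\]
Sum over $y$ and use $\sum_ya(y)\le2$. \QED

\section{Proof of Theorem 2}

\noindent {\it Part (a)}: Write $\widehat K=\widehat K_m$, $\widehat d(K')=\|\bar K-\bar K'\|_1$ and $\omega=\max_{A\in\mathcal A}|\nu_m(A)-\bar K(A)|$. Let $K^*\in\cK$ attain $\alpha$. For two members of $\cK$, the distance $\|\bar K'-\bar K''\|_1$ equals $2\max_{A\in\mathcal A}|\bar K'(A)-\bar K''(A)|$. By Eq.~(\ref{eq:Khat}) and the triangle inequality,
\[
\widehat d(\widehat K)\le\widehat d(K^*)+4\max_{A\in\mathcal A}|\bar K^*(A)-\nu_m(A)|\le3\widehat d(K^*)+4\omega .
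\]

Condition on $X$, which fixes $\mathcal A$. For real $t$, the conditional expectation of $\exp(tr\nu_m(A))$ is the normalized elementary symmetric polynomial of degree $r$ in the positive numbers $1+(e^t-1)K(X_i,A)$. By Maclaurin's inequality, it is at most $(1+(e^t-1)\bar K(A))^r$. This is a binomial moment generating function. Hoeffding's lemma therefore gives
\[
E\omega\le\sqrt{\log(2|\cK|^2)/(2r)}\le C\epsilon .
\]

The variable $\widehat d(K')$ has mean $d(K,K')$, and it changes by at most $4/N$ when one $X_i$ changes. By Eq.~(\ref{eq:max}),
\begin{equation}\label{eq:dhat}
E[d(K,\widehat K)]\le E[\widehat d(\widehat K)]+4\sqrt{\log|\cK|/(2N)}\le C\epsilon .
\end{equation}

For $K'\in\cK$, let $p(K')$ be the m-probability of $\cB$ under $K'$. Let $\widehat p(K')$ be the expression for $\widehat p$ with $K'$ in place of $\widehat K_1$. It is an average of $N$ independent variables in $[0,1]$ with mean $p(K')$. Hence Eq.~(\ref{eq:max}) gives $E\max_{K'}|\widehat p(K')-p(K')|\le C\epsilon$. By Theorem~\ref{thm:id}, $|p(K')-p|\le7\sqrt\Lambda\,d(K,K')$. With Eq.~(\ref{eq:dhat}), this proves part (a).

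\medskip\noindent {\it Part (b)}: Fix $K'\in\cK$. We have $\sum_iq_i\Delta_i(y)=E[\sum_{i\in S}\Delta_i(y)\mid\cD^-]$, and $S$ is independent of $X$. By Jensen's inequality and Lemma~\ref{lem:khintchine},
\[
E\Phi(K')\le7Nd(K,K').
\]

The variables $\Phi(K')$ and $\|\bm q-\bm q^{K'}\|_1$ do not change when the register is reordered. To compute their joint distribution over $K'\in\cK$, we may therefore take $J_l=l$ for $l\le r$. They are then functions of $N$ independent variables, namely $(X_l,Y_l)$ for $l\le r$ and $X_l$ for $l>r$.

Change one of these variables. By Lemma~\ref{lem:switch}, $\bm q$ and $\bm q^{K'}$ each move by at most $4$, so their distance changes by at most $8$. Since $\sum_y|\Delta_i(y)|\le2$, the first sum in $\Phi(K')$ changes by at most $4$, and the second by at most $2\cdot4+4$.

We now apply Eq.~(\ref{eq:max}) over $\cK$, together with Eq.~(\ref{eq:dhat}), Lemma~\ref{lem:stable} and the concavity of the square root. This gives
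\begin{align}
E\Phi(\widehat K)&\le7N\,E[d(K,\widehat K)]+C\sqrt{N\log|\cK|}\le CN\epsilon,\label{eq:Phihat}\\
E\|\bm q-\bm q^{\widehat K}\|_1&\le CN\sqrt{\phi\epsilon/\rho}+CN\epsilon .\nonumber
\end{align}
The kernel $\widehat K$ is a function of $\cD^-$, and $\widehat\pi_{mi}\propto q_i^{\widehat K}\widehat K(X_i,Y_m)$. Lemma~\ref{lem:plug} and $s=\rho N$ complete the proof. \QED

\section{Proof of Corollary 1}

\noindent By conditioning on the randomization, we may assume that $L$ is a function of $\cD$. For part (b), Eq.~(\ref{eq:reduction}) and the definition of $\widehat L$ give
\[
E[\ell(\widehat L)-\ell(L)\mid\cD]\le2\sqrt b\,\sum_j\|\widehat{\bm\pi}_j-\bm\pi_j\|_2 .
\]
Now apply Theorem~\ref{thm:main}(b).

For part (a), it remains to compare $\TP(L)$ with its conditional mean. Let $\bm\pi^*$ be the distribution of $J_m$ given $\cD$ and $J_1$. The conditional covariance of $I(J_1\in L_1)$ and $I(J_m\in L_m)$ is at most $\frac12E[\|\bm\pi^*-\bm\pi_m\|_1\mid\cD]$. By symmetry,
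\begin{equation}\label{eq:var}
E\bigl[\mathrm{Var}(\TP(L)\mid\cD)\bigr]\le\frac m4+\frac{m^2}2E\|\bm\pi^*-\bm\pi_m\|_1 .
\end{equation}

Let $q_i^*=P(i\in S\mid\cD^-,J_1)$. Lemma~\ref{lem:switch} gives $\|\bm q^*-\bm q\|_1\le2$. Given $\cD^-$ and $J_1$, Eq.~(\ref{eq:pred}) holds with $\bm q^*$ in place of $\bm q$. Apply Eq.~(\ref{eq:normalize}) with the norm $\|\cdot\|_1$, $a_i=q_i^*K(X_i,y)$ and $z_i=q_iK(X_i,y)$. Summing over $y$ gives $E\|\bm\pi^*-\bm\pi_m\|_1\le4/s$.

The right-hand side of Eq.~(\ref{eq:var}) is thus at most $3m/\rho$, and
\[
\frac1mE\bigl|\TP(L)-E[\TP(L)\mid\cD]\bigr|\le\sqrt{3/(\rho m)}\le C\delta .
\]
Together with Eq.~(\ref{eq:reduction}) and Theorem~\ref{thm:main}(b), this proves part (a). \QED

\section{Proof of Theorem 3}

\noindent {\it Part (a)}: For register size $n$, let $Q_n$ be the distribution of $\cD^-$ under $K$. Let $\tilde Q_n$ be the uniform mixture of its distributions under the members of $\cK$, with the same $\mu$. Put $D_n=\KL(Q_n\|\tilde Q_n)$. The mixture gives weight $1/|\cK|$ to the kernel that attains $\kappa$, and hiding $J$ cannot increase a divergence. Hence
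\[
0\le D_n\le\log|\cK|+m\kappa .
\]

Under every kernel, the data of size $n$ arise from those of size $n-1$ by inserting an independent record from $\mu$ at a uniform position $U$. The insertion does not depend on the kernel, so the two joint distributions of $(\cD^-,U)$ have divergence $D_{n-1}$. Let $s_n=n-r$. Given $\cD^-$, the position $U$ has distribution $\bm q/s_n$ under $K$, and $\tilde{\bm q}/s_n$ under the mixture. By the chain rule,
\[
D_{n-1}-D_n=E_n\KL\bigl(\bm q/s_n\,\|\,\tilde{\bm q}/s_n\bigr).
\]
Sum over $n$, and apply the inequalities of Pinsker and Jensen. This gives
\[
\frac1N\sum_{n=N+1}^{2N}\frac{E_n\|\bm q-\tilde{\bm q}\|_1}{s_n}\le\sqrt{\frac{2(\log|\cK|+m\kappa)}N}.
\]

For each $n$, Pinsker's inequality and Eq.~(\ref{eq:d}) give $\alpha\le\sqrt{2\kappa}$. Also $s_n\ge n/2$. By Eq.~(\ref{eq:Phihat}),
\[
E_n\Phi(\widehat K)/s_n\le C\sqrt{\kappa+\log|\cK|/m}.
\]
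Lemma~\ref{lem:plug}, with $K'=\widehat K$ and $\bm q'=\tilde{\bm q}$, completes the proof.

\medskip\noindent {\it Part (b)}: We use Assouad's method. Let a record consist of a uniform key in $\{1,\ldots,N\}$ and an independent fair bit. Divide the keys into $V$ groups, each of size at most $2N/V$. Put $h=\sqrt{V/m}/12$. For $\theta\in\{-1,1\}^V$, the kernel $K_\theta$ preserves the key. It flips the bit with probability $1/2+h\theta_g$ when the key is in group $g$.

Let $\cE$ be the event that exactly two register records have the key of $Y_j$, that their bits differ, and that only one of them is sampled. Then
\[
P(\cE)=\frac{n-1}N\Bigl(1-\frac1N\Bigr)^{n-2}\cdot\frac12\cdot\frac{n-m}{n-1}\ge\frac1{64}.
\]
Let $g$ be the group of this key. On $\cE$, the vector $\bm\pi_j$ gives probability $1/2+h\theta_g$ to the candidate whose bit differs from that of $Y_j$, and $1/2-h\theta_g$ to the other.

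Condition on $X$, $J$ and the other coordinates of $\theta$. These determine $\cE$ and $g$. They also determine the number $m_g$ of sample records in group $g$, and $E[m_g\mid\cE]\le1+2m/V\le3m/V$. The two distributions of $Y$ for $\theta_g=\pm1$ have divergence at most
\[
m_g\,\frac{4h^2}{1/4-h^2}\le17h^2m_g .
\]
By the inequalities of Pinsker and Jensen, their expected total variation distance given $\cE$ is at most $\sqrt{51/288}<1/2$. Every guess of $\theta_g$ based on $(\cD,J)$ is therefore wrong with probability at least $1/4$ given $\cE$.

An estimate of $\bm\pi_j$ gives a guess through the nearer of the two possible vectors. If the guess is wrong, the estimation error is at least $h$. A link gives a guess through the chosen candidate, and the guess is arbitrary if neither is chosen. If this guess is wrong, the conditional probability of a true positive falls short of $\max_i\pi_{ji}$ by at least $2h$. The shortfall is nonnegative in all other cases. Both expected losses are thus at least $h/256$. \QED

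\section{Proof of Theorem 4}

\noindent We may assume that $\epsilon\le1$, since the bounds are otherwise trivial. For complete files of size $n>k$, let $\cD'=(X,Y_1,\ldots,Y_{n-k})$. Let $S'$ be the set of the $k$ register indices outside $\{J_1,\ldots,J_{n-k}\}$. Let $\bm\pi_1'$ be the distribution of $J_1$ given $\cD'$, and let $\iota_n$ be the conditional mutual information $\mathcal I(J_1;S'\mid\cD')$.

Given $\cD'$ and $S'$, the records set aside are independent of $J_1$. By data processing and Pinsker's inequality,
\[
E_n\|\bm\pi_1-\bm\pi_1'\|_1\le\sqrt{2\iota_n}.
\]

Revealing the match of a sample record removes one independent individual from both files. The chain rule at size $2N$ therefore gives
\[
\sum_{n=k+1}^{2N}\iota_n=\mathcal I(J_1,\ldots,J_{2N-k};S'\mid\cD')\le\log\binom{2N}k\le k\log(2e/\eta).
\]
Hence the average of $E_n\|\bm\pi_1-\bm\pi_1'\|_2$ over $N<n\le2N$ is at most $C\sqrt{\eta\log(1/\eta)}$.

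Next, apply Theorem~\ref{thm:main}(b) to $\cD'$. Its sample size is at least $N/2$, and its value of $\rho$ is at least $\eta/2$. The distance $d$ does not increase with the register size, because a mean of $n$ variables is the average of the means of its subsets of size $N$. Hence $E_n\|\widehat{\bm\pi}_1-\bm\pi_1'\|_2\le C\sqrt\epsilon\,\eta^{-3/2}$. By the triangle inequality and symmetry, the average of $E_n\|\widehat{\bm\pi}_j-\bm\pi_j\|_2$ is at most $C\delta'$. The bound of Corollary~\ref{cor:main}(b) follows from Eq.~(\ref{eq:reduction}), as before.

Finally, let $H_n$ be the conditional entropy of $J_1$ given $\cD$, for complete files of size $n$. The same removal argument gives $\mathcal I(J_1;J_n\mid\cD)=H_n-H_{n-1}$. These terms sum to at most $\log(2N)$ over $N<n\le2N$. Eq.~(\ref{eq:var}) still holds, so Pinsker's inequality gives
\[
\frac1N\sum_{n=N+1}^{2N}\frac1nE_n\bigl|\TP(L)-E[\TP(L)\mid\cD]\bigr|\le C\Bigl(\frac{\log(2N)}N\Bigr)^{1/4}.
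\]
Considering the cases $\eta\ge\epsilon^{1/4}$ and $\eta<\epsilon^{1/4}$ shows that $\epsilon^{1/8}\le C\delta'$. Since $\epsilon\ge\sqrt{(\log2)/N}$, the last display is at most $C\delta'$. With Eq.~(\ref{eq:reduction}), this gives the bound of Corollary~\ref{cor:main}(a). \QED

\begin{thebibliography}{99}

\bibitem{barron} Barron, A. R. (1987). Are Bayes rules consistent in information? In {\it Open Problems in Communication and Computation}, 85--91. Springer.

\bibitem{beier} Beier, F., Bi, H., Sarrazin, C., Schmitzer, B. and Steidl, G. (2024). Transfer operators from batches of unpaired points via entropic transport kernels. arXiv:2402.08425.

\bibitem{cc} Chipperfield, J. O. and Chambers, R. L. (2015). Using the bootstrap to account for linkage errors when analysing probabilistically linked categorical data. {\it Journal of Official Statistics} 31, 397--414.

\bibitem{dg} Dasylva, A. and Goussanou, A. (2022). On the consistent estimation of linkage errors without training data. {\it Japanese Journal of Statistics and Data Science} 5, 181--216.

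\bibitem{dgaa} Dasylva, A., Goussanou, A., Ajavon, D. and Abousaleh, H. (2019). Revisiting the probabilistic method of record linkage. arXiv:1911.01874.

\bibitem{dgn} Dasylva, A., Goussanou, A. and Nambeu, C.-O. (2024). Models of linkage error for capture-recapture estimation without clerical reviews. {\it Survey Methodology} 50(2). arXiv:2403.11438.

\bibitem{degroot} DeGroot, M. H. and Goel, P. K. (1980). Estimation of the correlation coefficient from a broken random sample. {\it Annals of Statistics} 8, 264--278.

\bibitem{dl} Devroye, L. and Lugosi, G. (2001). {\it Combinatorial Methods in Density Estimation}. Springer.

\bibitem{fwy} Fan, Z., Wee, T. L. H. and Yang, K. Y. (2026). Bayesian inference of planted matchings: local posterior approximation and infinite-volume limit. arXiv:2603.08542.

\bibitem{fs} Fellegi, I. P. and Sunter, A. B. (1969). A theory for record linkage. {\it Journal of the American Statistical Association} 64, 1183--1210.

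\bibitem{hl} Heilmann, O. J. and Lieb, E. H. (1972). Theory of monomer-dimer systems. {\it Communications in Mathematical Physics} 25, 190--232.

\bibitem{jsv} Jerrum, M., Sinclair, A. and Vigoda, E. (2004). A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries. {\it Journal of the ACM} 51, 671--697.

\bibitem{jwx} Jiao, S., Wu, Y. and Xu, J. (2025). The broken sample problem revisited: proof of a conjecture by Bai-Hsing and high-dimensional extensions. arXiv:2503.14619.

\bibitem{mcdiarmid} McDiarmid, C. (1989). On the method of bounded differences. In {\it Surveys in Combinatorics}, 148--188. Cambridge University Press.

\bibitem{montanari} Montanari, A. (2008). Estimating random variables from random sparse observations. {\it European Transactions on Telecommunications} 19, 385--403.

\bibitem{robach} Robach, K., Hof, M. H. and van de Wiel, M. A. (2025). False discovery estimation in record linkage. arXiv:2503.20627.

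\bibitem{sadinle} Sadinle, M. (2017). Bayesian estimation of bipartite matchings for record linkage. {\it Journal of the American Statistical Association} 112, 600--612.

\bibitem{szarek} Szarek, S. J. (1976). On the best constants in the Khinchin inequality. {\it Studia Mathematica} 58, 197--208.

\bibitem{tl} Tancredi, A. and Liseo, B. (2011). A hierarchical Bayesian approach to record linkage and population size problems. {\it Annals of Applied Statistics} 5, 1553--1585.

\bibitem{winkler} Winkler, W. E. (1993). Improved decision rules in the Fellegi-Sunter model of record linkage. In {\it Proceedings of the Section on Survey Research Methods}, 274--279. American Statistical Association.

\bibitem{yatracos} Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. {\it Annals of Statistics} 13, 768--774.

\end{thebibliography}

\end{document}
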